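\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{\bfseries Moments of characteristic polynomials for quantum graphs
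of bounded degree and compact symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We attach to each vertex of a bipartite graph an independent random matrix from one of the
ten families of classical compact symmetric spaces. We study the average of a product of
$m\ge2$ characteristic polynomials of the resulting sparse unitary matrix, with $m$ even for the
three circular families. For regular graphs of fixed large degree, with small second eigenvalue and
few short cycles, the normalized average converges on the scale of the eigenvalue spacing.
The limit is that of the symmetric space itself, with its argument multiplied by a constant
strictly between $0$ and $1$. The bounds required of the degree and the eigenvalue depend only on
the family and on $m$. For discrete tori with $W$ parallel edges, we determine the order of $W$ at
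which the random matrix limit sets in.

\noindent
{\bf MSC-class}: primary 60B20; secondary 81Q50, 22E46, 82B20.\\
\noindent
{\bf Keywords}: characteristic polynomial, random matrix, compact symmetric space,
quantum graph, expander, Howe duality.
\end{abstract}

\section{Introduction}

Since the work of Keating and Snaith \cite{KS}, moments of characteristic polynomials of random
matrices have served as models for moments of $L$-functions and of spectral determinants.
Bump and Gamburd \cite{BG} evaluate them for the classical groups by means of characters.
Matsumoto \cite{Mat} treats the classical compact symmetric spaces, for which the averages
are Jack or Jacobi polynomials of rectangular shape.
Such formulas are useful because their scaling limits are expected to depend on the symmetry class
alone, and to persist in systems with much less randomness.
Our purpose is to prove a statement of this kind, in every class and for products of any length,
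for matrices that have a bounded number of non-zero entries in each row, placed according to a
given graph.

Fix one of the ten families, and let $S(k)$ be its random matrix ensemble of size $rk$.
Here $r\in\{1,2,4\}$ depends on the family, see \S\ref{subsecTen}.
Let $\Gamma$ be a finite bipartite graph without isolated vertices, with vertex classes $\Gamma_0,\Gamma_1$ and edge set
$\cE$. Multiple edges are allowed. We attach a copy of $\bC^r$ to each edge.
To each vertex $x$ we attach an independent matrix $M_x\in S(\deg x)$, which acts on the edges at $x$.
We call
$$
\cM=\Bigl(\bigoplus_{y\in\Gamma_1}M_y\Bigr)^{-1}\Bigl(\bigoplus_{x\in\Gamma_0}M_x\Bigr)
$$
the random matrix associated with $\Gamma$. It is unitary of size $r|\cE|$.
For example, if $S(k)$ is the CUE or the COE, then $\cM$ is the two-step evolution operator of a
quantum graph with random vertex scattering matrices.

Fix an integer $m\ge2$. For the circular types A, A I and A II we assume that $m$ is even and put
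$l=m/2$. For the other seven types we put $l=0$. For a unitary matrix $M$ of size $N$ and
$\xi\in\bR^m$, define
$$
\Psi(M;\xi)=\det(M)^{-l}\prod_{j=1}^m\det\bigl(e^{i\xi_j/2N}I+e^{-i\xi_j/2N}M\bigr).
$$
For all our matrices $\Psi(M;0)=|\det(I+M)|^m$. We compare
$$
F_\Gamma(\xi)=\frac{\bE\,\Psi(\cM;\xi)}{\bE\,\Psi(\cM;0)}
\qquad\text{with}\qquad
\Phi(\xi)=\lim_{k\to\infty}\frac{\bE_{S(k)}\Psi(M;\xi)}{\bE_{S(k)}\Psi(M;0)}.
$$
Thus $\Phi$ is the scaling limit of the kind of average evaluated in \cite{Mat}.
For the CUE with $m=2$ it is $(\sin u)/u$, where $u=(\xi_1-\xi_2)/2$.

Suppose that $\Gamma$ runs through $D$-regular graphs, where $D$ is fixed and large, that the second
eigenvalue of the random walk on $\Gamma$ is below a small constant, and that $\Gamma$ has few short
cycles. Our main result (Theorem \ref{ThmMain}) is that
\begin{equation}\label{eqMain}
F_\Gamma(\xi)\longrightarrow\Phi(\rho\,\xi),\qquad 0<\rho<1,\qquad 1-\rho=O(D^{-2}).
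\end{equation}
The number $\rho$ depends only on the family, $m$ and $D$.
Hence the random matrix function appears exactly although the degree stays bounded, and the only
effect of the sparsity is a dilation. There is no average over graphs. The result applies, for instance,
to the bipartite Ramanujan graphs of \cite{LPS} of large degree.
Some condition on $D$ is necessary: for the CUE with $m=2$ and $D=3$ the limit is the constant $1$.

We also consider the torus $(\bZ/L\bZ)^d$, $L$ even, with every edge repeated $W$ times.
Put $R=L$, $\log L$, $1$ for $d=1$, $d=2$, $d\ge3$ respectively.
Then $F_\Gamma\to\Phi$ if $W/R\to\infty$, and $|F_\Gamma|\to1$ if $W/R\to0$
(Theorem \ref{ThmTorus}).

Random matrix behavior of quantum graphs was observed by Kottos and Smilansky \cite{KoS}.
Tanner \cite{Ta1} conjectured that it is governed by the spectral gap of the underlying
Markov chain, and Gnutzmann and Altland \cite{GA} gave a field-theoretic derivation of a criterion of this kind.
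Second moments of the characteristic polynomial are studied for special graphs in \cite{Ta2,HH}.
The closest rigorous results known to us concern Hermitian matrices.
Afanasiev \cite{Af} considers Gaussian weights on an Erd\H{o}s--R\'enyi graph of bounded mean degree.
For two characteristic polynomials, averaged over the graph as well, he finds a transition from a
constant limit to a rescaled sine kernel. For longer products he lets the degree tend to infinity.
For one-dimensional band matrices of growing width, the corresponding transition for two characteristic polynomials
is due to T.~Shcherbina and M.~Shcherbina \cite{Sh,SS}.
As in those papers, we deal with products only, and we make no claim about eigenvalue correlations.

The paper is arranged in the following way.
In \S2 we construct, for all ten families at once, a compact manifold $\cX$ dual to $S(k)$.
In \S3 we express $F_\Gamma$ as an average for a system of spins in $\cX$ with non-negative weights.
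In \S4 we study the recursion that solves this system on a tree, and show that it is a contraction
when it is run on a good expander.
The main results are stated and proved in \S5.

\section{Basic properties of the dual space}

\subsection{The ten ensembles}\label{subsecTen}

Let $J$ and $I'$ be block diagonal matrices with blocks
$\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$ and $\diag(I_{r/2},-I_{r/2})$
respectively, and let $Sp(2k)=\{g\in U(2k)\mid gJg^{\mathrm T}=J\}$.
Each family is given by a group $G_k$ acting on $\bC^{rk}$ and an involution $\theta$.
\begin{center}
\begin{tabular}{llll|llll}
type & $r$ & $G_k$ & $\theta(g)$ & type & $r$ & $G_k$ & $\theta(g)$\\ \hline
A & 1 & $U(k)\times U(k)$ & $(g_2,g_1)$ & A III & 2 & $U(2k)$ & $I'gI'$\\
BD & 1 & $O(k)\times O(k)$ & $(g_2,g_1)$ & BD I & 2 & $O(2k)$ & $I'gI'$\\
C & 2 & $Sp(2k)\times Sp(2k)$ & $(g_2,g_1)$ & C II & 4 & $Sp(4k)$ & $I'gI'$\\
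A I & 1 & $U(k)$ & $\bar g$ & C I & 2 & $Sp(2k)$ & $\bar g$\\
A II & 2 & $U(2k)$ & $J\bar gJ^{-1}$ & D III & 2 & $O(2k)$ & $JgJ^{-1}$
\end{tabular}
\end{center}
A pair $g=(g_1,g_2)$ acts on $\bC^{rk}$ through $g_1$.
The ensemble $S(k)$ consists of the matrices $M=g\,\theta(g)^{-1}$ with $g$ Haar distributed,
see \cite{Du}. Note that we use full orthogonal groups, so that $S(k)$ has two components for the types BD
and D III. The law of $M$ does not depend on the order of the $k$ blocks $\bC^r$.

In each case there is $g_0\in G_1$ such that $\theta(g_0)=-g_0$ on $\bC^r$.
Take $(I,-I)$ for the three groups, the scalar $i$ for A I and A II, $\diag(i,-i)$ for C I,
$\diag(1,-1)$ for D III, and the exchange of the two halves of $\bC^r$ for the other three types.

Below, $C$ and $c$ denote positive constants that depend only on the family and on $m$.
Where $\xi$, or an element of a Lie algebra, is involved, they may also depend on a bound for it.

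\subsection{The exterior algebra}

Let $g\in G_k$ act on $E_k=(\bC^{rk}\oplus\bC^{rk})\otimes\bC^m$ as $(\theta(g)\oplus g)\otimes I$.
We identify $\bigwedge E_k$ with $(\bigwedge E_1)^{\otimes k}$ and write $(\cdot,\cdot)$ for the inner
product, linear in the second argument.
Let $e_a$ and $f_j$ be the standard bases of $\bC^{rk}$ and $\bC^m$.
Denote by $s(M)$ the exterior product of all the vectors $(e_a,Me_a)\otimes f_j$, taken block by block
in a fixed order. Put $s=s(I_r)$, so that $s(I_{rk})=s^{\otimes k}$.
Let $A(\xi)$ be the operator $(x,y)\otimes f_j\mapsto\frac12\xi_j(x,-y)\otimes f_j$, extended to
$\bigwedge E_k$ as a derivation. For unitary $M$ and $M'$, the Gram determinant gives
\begin{equation}\label{eqGram}
\bigl(s(M'),e^{iA(\xi)}s(M)\bigr)=\prod_{j=1}^m\det\bigl(e^{i\xi_j/2}I+e^{-i\xi_j/2}M'^{-1}M\bigr).
\end{equation}
Put $A_0=A(\xi^0)$, where $\xi^0_j=-1$ for $j\le l$ and $\xi^0_j=1$ for $j>l$.
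The largest eigenvalue of $A_0$ on $\bigwedge E_1$ is $\mu=rm/2$, and it is simple.
A unit eigenvector $v$ is the exterior product of the vectors $(0,e_a)\otimes f_j$ with $j\le l$ and
$(e_a,0)\otimes f_j$ with $j>l$. We order them so that $(s,v)=1$.

The complex Lie algebra $\mf{so}(E_1\oplus E_1^*)$ acts on $\bigwedge E_1$ by the spin representation.
Let $\mf g$ be the centralizer of $G_1$ in it.
Let $\Sigma$ be the operator on $E_1\oplus E_1^*$ that exchanges the two copies of $\bC^r$ in $E_1$
and acts on $E_1^*$ as minus the transpose.
Conjugation by $\Sigma$ induces $\theta$ on $G_1$, and therefore preserves $\mf g$. Put
$$
\mf h=\{X\in\mf g\mid X^*=-X,\ \Sigma X\Sigma=X\},\qquad
\mf p=\{A\in\mf g\mid A^*=A,\ \Sigma A\Sigma=-A\}.
$$
Then $\mf h\oplus\mf p$ is a Cartan decomposition of a real form of $\mf g$, and $A(\xi)\in\mf p$.
Let $H$ be the connected group of unitary operators on $\bigwedge E_1$ generated by $\mf h$.
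It is compact, since $\mf h$ is the Lie algebra of a centralizer in a compact orthogonal group.
We define the dual space
$$
\cX=Hv .
$$
It is a connected compact real analytic manifold of unit vectors. We denote its dimension by
$\kappa$ and its invariant probability measure by $\dd\sigma$.

Since $A_0$ has eigenvalues $\pm\frac12$ on $E_1\oplus E_1^*$, the operator $\mathrm{ad}A_0$ gives a grading
$\mf g=\mf g^{-1}\oplus\mf g^0\oplus\mf g^1$, which is defined on the real form.
Clearly $\mf g^1v=0$ and $\mf g^0v\subset\bC v$.

\begin{prop}\label{PropBasic}
We have $Hs=s$. For $\sigma,\tau\in\cX$ we have $(s,\sigma)=1$ and $0\le(\sigma,\tau)\le1$.
For $A\in\mf p$ put $\phi_A(\sigma)=(\sigma,A\sigma)$. Then
$Z_A(\sigma)=A\sigma-\phi_A(\sigma)\sigma$ is a vector field tangent to $\cX$.
\end{prop}

\begin{proof}
The vector $s$ is the pure spinor annihilated by the maximal isotropic subspace $\ker(\Sigma-1)$.
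Hence $Xs=\frac14\tr(\Sigma X)s$ whenever $X$ commutes with $\Sigma$.
The element $g_0$ commutes with $X\in\mf h$ and anticommutes with $\Sigma$, so the trace vanishes.
This proves $Hs=s$, and so $(s,\sigma)=(s,v)=1$.

By the Cartan decomposition, $e^{tA_0}he^{tA_0}\in\exp(\mf p)H$ for $h\in H$. The elements of
$\exp(\mf p)$ are positive operators, so $(s,e^{tA_0}he^{tA_0}s)>0$.
Since $e^{t(A_0-\mu)}s\to v$ as $t\to\infty$, we obtain $(v,hv)\ge0$.

Finally, let $A_-,A_\circ,A_+$ be the graded components of $A\in\mf p$.
Then $A_+=A_-^*$, so $A_--A_+\in\mf h$, and $Av=(A_--A_+)v+\phi_A(v)v$.
This is the last claim at $v$, and equivariance gives it at every point.
\end{proof}

In particular, the real span of $\cX$ is a Euclidean space, and
$(\sigma,\tau)=1-\frac12|\sigma-\tau|^2$ on $\cX$.
Let $\cK$ be the convex hull of $\cX$.
The logarithm of the non-zero analytic function $(v,\sigma)$ is integrable. By concavity,
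\begin{equation}\label{eqLog}
\int_\cX\log(a,\sigma)\,\dd\sigma\ge-C\qquad\text{for all $a\in\cK$}.
\end{equation}

We recall Howe's duality for exterior algebras \cite{Ho}.
Let $G$ be a product of unitary, full orthogonal and symplectic groups, and let $E$ be a direct sum of
defining representations of the factors and of their duals.
Then the commutant of $G$ on $\bigwedge E$ is generated by the centralizer of $G$ in
$\mf{so}(E\oplus E^*)$.

\begin{thm}\label{ThmVertex}
For every $k\ge1$ we have
\begin{equation}\label{eqVertex}
\bE_{S(k)}\bigl[\det(M)^{-l}s(M)\bigr]=c_k\int_\cX\sigma^{\otimes k}\,\dd\sigma,
\qquad c_k=\bE_{S(k)}|\det(I+M)|^m .
\end{equation}
\end{thm}

\begin{proof}
Put $\chi(g)=\det(g)^l\det(\theta(g))^{m-l}$, and let $V_k\subset\bigwedge E_k$ be the subspace on which
$G_k$ acts by $\chi$. It contains $v^{\otimes k}$.
For $M=g\theta(g)^{-1}$ we have $\det(M)^{-l}s(M)=\chi(g)^{-1}gs^{\otimes k}$.
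Hence the left-hand side of \eqref{eqVertex} is the orthogonal projection of $s^{\otimes k}$ onto $V_k$.

The irreducible summands of $E_k\oplus E_k^*$ have the same equivalences for all $k\ge1$, with
block diagonal intertwiners. By Schur's lemma, the centralizer of $G_k$ in $\mf{so}(E_k\oplus E_k^*)$ is
$\mf g$, acting diagonally. Thus the projection of $s^{\otimes k}$ is $H$-invariant, and $V_k$ is an
irreducible $\mf g$-module by Howe's duality.

Conjugation by $\Sigma$ exchanges $\mf g^{-1}$ and $\mf g^1$, so $\mf g=\mf h_\bC+\mf g^0+\mf g^1$.
The Poincar\'e--Birkhoff--Witt theorem now shows that $V_k$ is spanned by the vectors $\sigma^{\otimes k}$,
$\sigma\in\cX$. Therefore every $H$-invariant vector of $V_k$ is a multiple of
$\int\sigma^{\otimes k}\dd\sigma$. The constant is found by pairing with $s^{\otimes k}$.
\end{proof}

For the three groups, Theorem \ref{ThmVertex} is a form of Zirnbauer's color-flavor transformation
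\cite{Zi}; see \cite{NZ} for its use with determinants. The last step of the proof is Harish-Chandra's
construction of a spherical vector.

\begin{cor}\label{CorPhi}
The limit $\Phi$ exists, and
$$
\Phi(\xi)=\int_\cX\exp\Bigl(\frac ir\,\phi_{A(\xi)}(\sigma)\Bigr)\dd\sigma .
$$
Moreover $\kappa\ge1$, and $|\Phi|$ is not identically $1$.
\end{cor}

\begin{proof}
By \eqref{eqGram} and \eqref{eqVertex}, the ratio defining $\Phi$ equals
$\int(s,e^{iA(\xi)/rk}\sigma)^k\dd\sigma$. Proposition \ref{PropBasic} gives
$(s,A\sigma)=\phi_A(\sigma)$, and the formula follows.

The projection of $s$ onto $V_1$ has squared norm $c_1$, so $c_1|\int\sigma\,\dd\sigma|^2=1$.
The eigenvalues of $M\in S(1)$ all have the form $z$ or $\bar z$ for a single $z$, and $-M$ has the law of $M$.
Hence $c_1=\bE|1+z|^{rm}\ge2$, and $\cX$ is not a point.
The function $\phi_{A_0}$ takes the value $\mu$ only at $v$, so it is not constant.
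\end{proof}

Let $H_v$ be the stabilizer of $v$, and put $\iota=e^{i\pi(A_0-\mu)}$.
This unitary operator fixes $v$, and conjugation by it multiplies $\mf g^j$ by $(-1)^j$.
It therefore normalizes $\mf h$ and $\mf p$, and preserves $\cX$ and $\dd\sigma$.
For $X\in\mf h$ the number $(v,Xv)$ is both real and imaginary, so it is zero.
Hence $\mf h\cap\mf g^0$ annihilates $v$, and $\iota$ acts as $-1$ on the tangent space of $\cX$ at $v$.

\begin{lem}\label{LemForm}
Let $\ell$ be a real linear form on $\mf p$ that is invariant under conjugation by $\iota$ and $H_v$,
and vanishes on every $A$ that annihilates $\cX$. Then $\ell$ is a multiple of $A\mapsto\phi_A(v)$.
\end{lem}

\begin{proof}
The form $\phi_A(v)$ has these properties, and $\phi_{A_0}(v)\ne0$.
We may thus assume $\ell(A_0)=0$, and must show $\ell=0$.
Extend $\ell$ to a complex linear form on $\mf g$ that vanishes on $\mf h$.
It vanishes on $\mf g^{\pm1}$ by the invariance under $\iota$.
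It vanishes on $[\mf g^0,\mf g^0]$ by the invariance under $H_v$, because $[\mf p,\mf p]\subset\mf h$.

The $\frac12$-eigenspace of $A_0$ in $E_1\oplus E_1^*$ is a sum of $2m$ irreducible $G_1$-modules, and
$\mf g^0$ is the commutant of $G_1$ on it. So $\mf g^0$ is a product of full matrix algebras.
Its diagonal matrices are the operators acting by a scalar on each summand of $E_1$.
They are spanned by the $A(\xi)$ and by elements of $\mf h$. It remains to show that $\ell(A(\xi))=0$.

If $\xi^0_i=\xi^0_j$, then $A(f_i-f_j)\in[\mf g^0,\mf g^0]$.
When $l=0$, these vectors $f_i-f_j$ and $\xi^0$ span $\bR^m$.
For the circular types we need in addition $\xi=(1,\dots,1)$.
There $iA(\xi)$ belongs to the Lie algebra of $G_1$, so it commutes with $H$.
It annihilates $v$ because $l=m/2$, and hence it annihilates $\cX$.
\end{proof}

\section{Averages with respect to a graph}

Let $\Gamma$ and $\cM$ be as in \S1, and put $N=r|\cE|$.
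In the following formula, $x\in\Gamma_0$ and $y\in\Gamma_1$ denote the ends of an edge.

\begin{thm}\label{ThmDual}
For every bipartite graph $\Gamma$ we have
$$
\bE\,\Psi(\cM;\xi)=\prod_{z\in\Gamma}c_{\deg z}\cdot
\int_{\cX^\Gamma}\prod_{xy\in\cE}\bigl(\sigma_y,e^{iA(\xi)/N}\sigma_x\bigr)\prod_{z\in\Gamma}\dd\sigma_z .
$$
\end{thm}

\begin{proof}
Write $\cM=M'^{-1}M$, where $M=\bigoplus_{x\in\Gamma_0}M_x$. By \eqref{eqGram},
$$
\Psi(\cM;\xi)=\bigl(\det(M')^{-l}s(M'),\ e^{iA(\xi)/N}\det(M)^{-l}s(M)\bigr).
$$
Up to the sign caused by reordering the edges, $s(M)$ is the exterior product of the $s(M_x)$.
Apply Theorem \ref{ThmVertex} to each factor and restore the order.
The same sign occurs again, because each $\sigma\in\cX$ has the parity of $s$. Therefore
$$
\bE\bigl[\det(M)^{-l}s(M)\bigr]=\prod_{x\in\Gamma_0}c_{\deg x}\int\bigotimes_{xy\in\cE}\sigma_x
\prod_{x\in\Gamma_0}\dd\sigma_x .
$$
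The same holds for $M'$, which is independent of $M$.
\end{proof}

By Proposition \ref{PropBasic}, the weight $P=\prod_{xy\in\cE}(\sigma_x,\sigma_y)$ is non-negative.
We denote by $\langle\cdot\rangle_\Gamma$ the average with respect to the probability measure on $\cX^\Gamma$
with density proportional to $P$. This measure is $H$-invariant, so each $\sigma_x$ has the law $\dd\sigma$.

From now on $\Gamma$ is $D$-regular, and $n=|\Gamma_0|$, so that $N=rDn$.
Let $\lambda(\Gamma)$ be the second largest eigenvalue of the adjacency matrix, divided by $D$.
For $A\in\mf p$ put
$$
f_A=\phi_A-\frac1D\dv Z_A,\qquad \Theta(A)=\frac1n\sum_{x\in\Gamma_0}f_A(\sigma_x).
$$
The function $f_A$ is real and linear in $A$. It satisfies $f_{hAh^{-1}}(h\sigma)=f_A(\sigma)$ for
$h\in H$ and for $h=\iota$.

\begin{cor}\label{CorTheta}
We have $F_\Gamma(\xi)=\bigl\langle\exp\bigl(\frac ir\Theta(A(\xi))\bigr)\bigr\rangle_\Gamma+O(1/N)$,
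uniformly in $D$ and $\Gamma$.
\end{cor}

\begin{proof}
Put $A=A(\xi)$. The flow of $Z_A$ is $\sigma\mapsto e^{zA}\sigma/|e^{zA}\sigma|$.
If $j_z$ is the Jacobian of its inverse, a change of variables gives, for real $z$,
$$
\int(e^{zA}\sigma)^{\otimes D}\dd\sigma=\int u_z(\sigma)\,\sigma^{\otimes D}\dd\sigma,
\qquad u_z(\sigma)=(\sigma,e^{-2zA}\sigma)^{-D/2}j_z(\sigma).
$$
Both sides are holomorphic in a disc about $z=0$ that does not depend on $D$.
There $\log u_z=zDf_A+O(D|z|^2)$.
For large $N$, Theorem \ref{ThmDual} now gives
$F_\Gamma(\xi)=\langle\prod_{x\in\Gamma_0}u_{i/N}(\sigma_x)\rangle_\Gamma$, and the claim follows.
\end{proof}

\begin{lem}\label{LemEnergy}
Let $D\ge3$ and $\Delta=|\cE|^{-1}\sum_{xy\in\cE}|\sigma_x-\sigma_y|^2$. Then
$\langle\Delta\rangle_\Gamma\le C(\log D)/D$, and $\Delta\le C(\log D)/D$ with probability at least $1-e^{-n}$.
If $\bar\sigma$ is the mean of all the spins, then
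\begin{equation}\label{eqPoincare}
(1-\lambda(\Gamma))\,\frac1n\sum_{x\in\Gamma}|\sigma_x-\bar\sigma|^2\le\Delta .
\end{equation}
\end{lem}

\begin{proof}
Restricting every spin to $|\sigma-v|\le D^{-1/2}$, we obtain
$$
\int P\ge(cD^{-\kappa/2})^{2n}(1-2/D)^{Dn}\ge e^{-Cn\log D}.
$$
On the other hand $P\le e^{-Dn\Delta/2}$. Thus $\langle e^{Dn\Delta/2}\rangle_\Gamma\le e^{Cn\log D}$, and we
apply the inequalities of Jensen and Markov.
Inequality \eqref{eqPoincare} is the variational characterization of $\lambda(\Gamma)$.
\end{proof}

\begin{cor}\label{CorRough}
For every connected $D$-regular bipartite graph with $D\ge3$,
$$
|F_\Gamma(\xi)-\Phi(\xi)|\le C\Bigl(\frac{\log D}{D(1-\lambda(\Gamma))}\Bigr)^{1/2}.
$$
\end{cor}

\begin{proof}
By Lemma \ref{LemEnergy}, there is $x\in\Gamma_0$ for which
$\langle|\Theta(A)-\phi_A(\sigma_x)|\rangle_\Gamma$ is bounded by the right-hand side.
Now use Corollaries \ref{CorPhi} and \ref{CorTheta}.
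\end{proof}

This settles the case of expanders with $D\to\infty$.
When $D$ is fixed, the spins keep fluctuating about their common direction, and we have to show
that these fluctuations have only one possible law.

\section{A recursion on the convex hull}

Put $q=D-1$. For $\bm a=(a_1,\dots,a_q)\in\cK^q$ define
$$
\cT(\bm a)=\frac{\int_\cX\sigma\prod_{i}(a_i,\sigma)\,\dd\sigma}{\int_\cX\prod_{i}(a_i,\sigma)\,\dd\sigma}\in\cK,
\qquad T(b)=\cT(b,\dots,b).
$$
The denominator is positive by \eqref{eqLog}.
If a spin $\sigma$ carries the weight $(\sigma,\tau)\prod_i(a_i,\sigma)$, then integration over $\sigma$ leaves
a constant multiple of $(\cT(\bm a),\tau)$.

Let $\pr$ be the nearest point projection onto $\cX$. It is smooth near $\cX$, and $\pr(b)$ is the
maximum point of $(b,\cdot)$. Put $p=2\kappa+4$.

\subsection{One step of the recursion}

\begin{prop}\label{PropLaplace}
There is $\eta>0$ such that the following holds for all large $q$ and all $b\in\cK$ with
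$\dist(b,\cX)\le\eta$. First,
\begin{equation}\label{eqC1}
|T(b)-\pr(b)|\le Cq^{-1},\qquad\|T'(b)-\pr'(b)\|\le Cq^{-1/2}.
\end{equation}
Second, for every $\bm a\in\cK^q$, with mean $\bar a$,
\begin{equation}\label{eqTaylor}
|\cT(\bm a)-T(b)-T'(b)(\bar a-b)|\le C\Bigl(\frac1q\sum_{i=1}^q|a_i-b|^p\Bigr)^{2/p}.
\end{equation}
\end{prop}

\begin{proof}
We may assume $\pr(b)=v$. Near $v$ we use as coordinate the orthogonal projection $y$ onto the tangent
space, and we let $\Omega=\{|y|\le\delta\}$ in this chart.
Recall that $(v,\sigma)=1-\frac12|\sigma-v|^2$. We can therefore fix $\delta$, and then $\eta$, so that
every $a\in\cK$ with $|a-v|\le2\eta$ has the following properties.
On $\Omega$ we have $(a,\sigma)\ge\frac12$, and $\log(a,\sigma)$ is uniformly strictly concave in $y$.
On the complement of $\{|y|\le\delta/2\}$ in $\cX$ we have $(a,\sigma)\le e^{-c}(a,v)$.

Suppose first that $|a_i-b|\le\eta$ for all $i$. For $0\le t\le1$ put
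$$
a_i(t)=b+t(a_i-b),\qquad u_t=\frac1q\sum_i\log(a_i(t),\cdot),\qquad
\epsilon^2=\frac1q\sum_i|a_i-b|^2 .
$$
Consider the integrals defining $\cT(\bm a(t))$. For $j=0,1,2$, the $j$-th $t$-derivative of their parts
outside $\Omega$ is $O(e^{-cq}\epsilon^j)$ relative to the denominator. We may discard these parts.
There remains the probability measure proportional to $e^{qu_t}\dd\sigma$ on $\Omega$.

Let $y_t$ be the maximum point of $u_t$. Laplace's method applies uniformly.
It shows that $y-y_t$ has $j$-th absolute moment $O(q^{-j/2})$, mean $O(q^{-1})$, third moments $O(q^{-2})$,
and covariance $q^{-1}(-\mathrm{Hess}\,u_t(y_t))^{-1}+O(q^{-3/2})$.
By Taylor's formula, functions with bounded $C^2$ norms then have covariances $O(q^{-1})$ and third
joint cumulants $O(q^{-2})$.
The first two $t$-derivatives of the mean of $\sigma$ are
$$
q\,\mathrm{Cov}(\sigma,\dot u_t)\qquad\text{and}\qquad
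q\,\mathrm{Cov}(\sigma,\ddot u_t)+q^2\,\mathrm{Cum}(\sigma,\dot u_t,\dot u_t).
$$
The $C^2$ norms of $\dot u_t$ and $\ddot u_t$ are $O(\epsilon)$ and $O(\epsilon^2)$.
So the second derivative is $O(\epsilon^2)$, which proves \eqref{eqTaylor} in this case.
At $t=0$ the formula for the first derivative holds for arbitrary directions $a_i-b$.
Its leading term is the derivative of the maximum point, by the implicit function theorem.
Together with the estimate for the mean, this proves \eqref{eqC1}.

Now suppose that a proportion $\alpha\ge1/q$ of the indices is bad, in the sense that $|a_i-b|>\eta$.
Let $\bm a'$ be obtained by replacing the bad entries by $b$.
Put $w=\prod_i(a_i,\cdot)$ and $w'=\prod_i(a_i',\cdot)$, and let $\sigma^*$ be the maximum point of $w'$.
Each bad factor is at most $1$. Considering $\Omega$ and its complement separately, we obtain
$$
w(\sigma)\le w'(\sigma^*)\exp\bigl(C\alpha q-cq|\sigma-\sigma^*|^2\bigr)\qquad(\sigma\in\cX).
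$$
In the other direction, $w\ge w'\prod_{i\ \mathrm{bad}}(a_i,\cdot)$.
Apply Jensen's inequality and \eqref{eqLog} on the ball of radius
$\varrho=c\,\alpha^{1/(\kappa+2)}$ about $\sigma^*$, which lies in $\Omega$. This gives
$$
\int w\,\dd\sigma\ge c\varrho^\kappa w'(\sigma^*)\exp(-Cq\varrho^2-C\alpha q\varrho^{-\kappa})
\ge w'(\sigma^*)e^{-Cq\varrho^2}.
$$
In the last step we used $q\varrho^2\ge cq^{1/3}$.
Hence the set $|\sigma-\sigma^*|\ge C\varrho$ has probability at most $e^{-q\varrho^2}\le C\varrho$, and
$|\cT(\bm a)-\sigma^*|\le C\varrho$.
By the first case, also $|\cT(\bm a')-\sigma^*|\le C\varrho$, and \eqref{eqTaylor} holds for $\bm a'$.
Finally $|\bar a-\bar a'|\le2\alpha$ and $\alpha\le\eta^{-p}q^{-1}\sum_i|a_i-b|^p$.
Since $1/(\kappa+2)=2/p$, we obtain \eqref{eqTaylor} for $\bm a$.
\end{proof}

We take $\eta$ so small that $v$ is the only fixed point of $\iota$ in $\cX$ within distance $2\eta$ of $v$.

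\begin{prop}\label{PropFixed}
For large $q$, the map $T$ has a fixed point $b^*$ that is invariant under $\iota$ and $H_v$ and satisfies
$|b^*-v|\le C/q$. Put $\cO=Hb^*$. If $b\in\cK$ and $\dist(b,\cO)\le\eta/2$, then
$\dist(T(b),\cO)\le\frac12\dist(b,\cO)$.
\end{prop}

\begin{proof}
The maps $T$ and $\pr$ commute with $H$ and $\iota$.
Consider the compact convex set of those $b\in\cK$ with $|b-v|\le\eta$ that are fixed by $\iota$ and $H_v$.
On this set $\pr(b)=v$. By \eqref{eqC1}, $T$ is a contraction of the set into itself, and this gives $b^*$.

For the second claim we may assume that $b^*$ is a point of $\cO$ nearest to $b$.
Choose $h\in H$ with $hv=\pr(b)$ and $\|h-1\|\le C|b-b^*|$. With $T_1=T-\pr$, we have
$$
T(b)-hb^*=T_1(b)-T_1(b^*)+(1-h)T_1(b^*).
$$
By \eqref{eqC1} this has norm at most $Cq^{-1/2}|b-b^*|$.
\end{proof}

\subsection{The recursion on an expander}

Given a configuration $(\sigma_x)\in\cX^\Gamma$, we define functions $a_t:\cE\to\cK$ for $t\ge0$.
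Let $a_0(e)$ be the spin at the end of $e$ in $\Gamma_0$. Put
$$
a_{t+1}(e)=\cT\bigl(a_t(e_1),\dots,a_t(e_q)\bigr),
$$
where $e_1,\dots,e_q$ are the other edges at the end of $e$ in $\Gamma_i$, and $i\equiv t+1 \pmod 2$.
Norms of functions on $\cE$ are taken with respect to the uniform probability measure.

\begin{prop}\label{PropContract}
There are constants $D_0$, $\lambda_0>0$ and $\delta_0>0$ with the following property.
Suppose that $D\ge D_0$, $\lambda(\Gamma)\le\lambda_0$ and $\Delta\le\delta_0$.
Then for every even $t$ there is $\beta\in\cO$ such that $\|a_{t+1}-\beta\|_p\le C2^{-t/2}$.
\end{prop}

\begin{proof}
Let $(B_iu)(e)$ be the mean of $u$ over the $q$ other edges at the end of $e$ in $\Gamma_i$.
Let $\Pi_i$ be the orthogonal projection onto the functions that depend only on this end.
Then $\|B_i-\Pi_i\|\le1/q$, and $\Pi_0\Pi_1$ has norm at most $\lambda_0$ on functions of mean zero.
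Put $B=B_0B_1$ and $\lambda_1=\lambda_0+2/q$. Writing $\bar u$ for the mean of $u$, we have
\begin{equation}\label{eqGap}
\|Bu-\bar u\|_2\le\lambda_1\|u\|_2,\qquad\|Bu-\bar u\|_p\le C\lambda_1^{2/p}\|u\|_p .
\end{equation}
The second inequality follows from the first by interpolation with $p=\infty$.

Let $b_t$ be the mean of $a_t$, and put $\epsilon_t=\|a_t-b_t\|_p$ and $d_t=\dist(b_t,\cO)$.
Suppose that $t$ is even and $d_t\le\eta/2$, and put $u=|a_t-b_t|^p\le2^p$. By \eqref{eqTaylor},
$$
a_{t+1}=T(b_t)+T'(b_t)B_1(a_t-b_t)+O\bigl((B_1u)^{2/p}\bigr).
$$
In particular $|a_{t+1}-T(b_t)|^p\le CB_1u$.
Apply \eqref{eqTaylor} once more, at the point $T(b_t)$. Using Jensen's inequality, we obtain
$$
a_{t+2}=T(T(b_t))+T'(T(b_t))\,T'(b_t)\,B(a_t-b_t)+O\bigl((Bu)^{2/p}\bigr).
$$
The $p$-norm of $(Bu)^{2/p}$ is $\|Bu\|_2^{2/p}$, and \eqref{eqGap} gives
$\|Bu\|_2\le\epsilon_t^p+C\lambda_1\epsilon_t^{p/2}$. Therefore
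$$
\|a_{t+2}-T(T(b_t))\|_p\le C(\lambda_1^{2/p}+\epsilon_t)\,\epsilon_t .
$$
If $\lambda_1$ and $\epsilon_t$ are below a suitable constant, this is at most $\epsilon_t/8$.
Then $\epsilon_{t+2}\le\epsilon_t/4$, and $d_{t+2}\le d_t/4+\epsilon_t/8$ by Proposition \ref{PropFixed}.
So once $\epsilon_t+d_t$ is small, it is at least halved in every two steps.

At the start, \eqref{eqPoincare} gives $\epsilon_0^p\le C\Delta$, and $d_0\le\epsilon_0+C/q$.
Hence $\epsilon_t+d_t\le2^{-t/2}$ for all even $t$, provided that $\lambda_0$, $\delta_0$ and $1/D_0$ are small.
Let $\beta\in\cO$ be nearest to $b_t$. Since $T(\beta)=\beta$, the claim follows from \eqref{eqTaylor} at $\beta$.
\end{proof}

\section{Random matrix ensembles associated with graphs}

\subsection{Expanders with few short cycles}

We say that a sequence of $D$-regular graphs has \emph{few short cycles} if, for every $t$, the proportion of
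vertices whose ball of radius $t$ is a tree tends to $1$. This holds if the girth tends to infinity.

\begin{thm}\label{ThmMain}
Fix one of the ten families and $m\ge2$, with $m$ even for the circular types.
There are constants $D_0$ and $\lambda_0>0$, and numbers $\rho_D\in(0,1)$ for $D\ge D_0$ with
$1-\rho_D=O(D^{-2})$, such that the following holds.
Fix $D\ge D_0$, and let $\Gamma$ run through a sequence of $D$-regular bipartite graphs with few short cycles
and with $\lambda(\Gamma)\le\lambda_0$. Then
$$
\frac{\bE\,\Psi(\cM;\xi)}{\bE\,|\det(I+\cM)|^m}\longrightarrow\Phi(\rho_D\,\xi)
$$
locally uniformly in $\xi\in\bR^m$. With $b^*$ as in Proposition \ref{PropFixed},
\begin{equation}\label{eqRho}
\rho_D=\frac{(b^*,A_0b^*)}{\mu\,(b^*,b^*)} .
\end{equation}
\end{thm}

\begin{proof}
Let $\nu^*$ be the probability measure proportional to $(b^*,\sigma)^D\dd\sigma$.
It is invariant under $\iota$ and $H_v$. By Lemma \ref{LemForm} there is a number $\rho$ such that
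\begin{equation}\label{eqOrder}
\int f_A\,\dd\nu^*=\rho\,\phi_A(v)\qquad\text{for all $A\in\mf p$}.
\end{equation}
Integration by parts gives
$\int f_A(\sigma)(b^*,\sigma)^D\dd\sigma=\int(b^*,A\sigma)(b^*,\sigma)^q\dd\sigma$.
Since $T(b^*)=b^*$, the left-hand side of \eqref{eqOrder} equals $(b^*,Ab^*)/(b^*,b^*)$.
This proves \eqref{eqRho}.

As $v$ is the top eigenvector of $A_0$, we have $0\le1-\rho\le C|b^*-v|^2\le CD^{-2}$.
If $\rho=1$, then $b^*$ is a multiple of $v$, and $(s,b^*)=1$ forces $b^*=v$.
But $b^*=T(b^*)$ is the barycenter of an absolutely continuous measure on $\cX$, and $\kappa\ge1$.
So $|b^*|<1$, and we conclude that $\rho<1$.

We now determine the limit of $\Theta$. Fix an even $t$.
For $x\in\Gamma_0$, let $\nu_x$ be the probability measure proportional to
$\prod_{e\ni x}(a_{t+1}(e),\sigma)\,\dd\sigma$, and put
$$
\zeta_x=f_A(\sigma_x)-\int f_A\,\dd\nu_x .
$$
Suppose that the ball of radius $t+2$ about $x$ is a tree. Integrating from its boundary inwards, we see that
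$\nu_x$ is the conditional law of $\sigma_x$ given all spins at distance at least $t+2$ from $x$.
If $x'$ is at distance at least $2t+4$ from $x$, then $\zeta_{x'}$ is a function of those spins, and so
$\langle\zeta_x\zeta_{x'}\rangle_\Gamma=0$.
Since $D$ is fixed and the graphs have few short cycles, it follows that
\begin{equation}\label{eqLLN}
\Theta(A)-\frac1n\sum_{x\in\Gamma_0}\int f_A\,\dd\nu_x\longrightarrow0\qquad\text{in mean square}.
\end{equation}

Enlarge $D_0$ so that, by Lemma \ref{LemEnergy}, $\Delta\le\delta_0$ with probability at least $1-e^{-n}$.
On this event, Proposition \ref{PropContract} gives $h\in H$ with $\|a_{t+1}-hb^*\|_p\le C2^{-t/2}$.
By \eqref{eqLog}, the integral $\int f_A\dd\nu_x$ is a Lipschitz function of the $D$ vectors $a_{t+1}(e)\in\cK$.
By \eqref{eqOrder}, it equals $\rho\,\phi_A(hv)$ when all of them are $hb^*$. Hence
$$
\Bigl|\frac1n\sum_{x\in\Gamma_0}\int f_A\,\dd\nu_x-\rho\,\phi_A(hv)\Bigr|\le C_D\,2^{-t/2}\|A\|
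\qquad\text{for all $A\in\mf p$},
$$
where $C_D$ does not depend on $t$ or $\Gamma$.

Combine this with \eqref{eqLLN} for a basis of $\mf p$, and let $t$ be large.
The distance from the bounded random linear form $\Theta\in\mf p^*$ to the set
$\{A\mapsto\rho\,\phi_A(\tau)\mid\tau\in\cX\}$ then tends to zero in probability.
This set is a single $H$-orbit, and the law of $\Theta$ is $H$-invariant.
Therefore $\Theta$ converges in law to the invariant measure on the orbit.
The theorem now follows from Corollaries \ref{CorTheta} and \ref{CorPhi}.
\end{proof}

The idea of describing a spin system on an expander through the states of the tree is taken from the work
of Montanari, Mossel and Sly \cite{MMS} on the Ising model. Their proof uses correlation inequalities.
Here Proposition \ref{PropContract} takes the place of those inequalities.

\begin{example}\label{ExCUE}
Consider type A with $m=2$. Then $V_1=\bC^2\otimes\bC^2$ may be identified with the $2\times2$ matrices,
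and $\cX$ with the projections of rank one. These are parametrized by unit vectors $\bm u\in\bR^3$, and
$(\sigma,\sigma')=\frac12(1+\bm u\cdot\bm u')$.
Our spin system is then the one that Arovas, Auerbach and Haldane \cite{AAH} attach to the valence bond states
of \cite{AKLT}, where the case of a tree is also studied.
We have $b^*=\frac12\diag(1+a,1-a)$, where $a$ is the solution near $1$ of
$$
a=\frac{\int_{-1}^1u(1+au)^{D-1}\dd u}{\int_{-1}^1(1+au)^{D-1}\dd u}.
$$
Under the assumptions of Theorem \ref{ThmMain} we obtain
$$
F_\Gamma(\xi,-\xi)\longrightarrow\frac{\sin\rho\xi}{\rho\xi},\qquad\rho=\frac{2a}{1+a^2}.
$$
Equivalently, give the point $j/N$ a mass proportional to the mean square of the $j$-th coefficient of
$\det(I+z\cM)$. The resulting probability measure converges to the uniform measure on
$[\frac{1-\rho}2,\frac{1+\rho}2]$. For the CUE itself the limit is uniform on $[0,1]$.
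\end{example}

\begin{example}
Keep type A and $m=2$, but let $D=3$. Identifying $\cK$ with the unit ball of $\bR^3$, we have
$$
\cT(\bm u_1,\bm u_2)=\frac{\bm u_1+\bm u_2}{3+\bm u_1\cdot\bm u_2}.
$$
Let $|\bm u_1|,|\bm u_2|\le a\le1$ and $z=\bm u_1\cdot\bm u_2$.
Then $|\cT|^2\le(2a^2+2z)/(3+z)^2$, which increases with $z\le a^2$. So $|\cT|\le2a/3$.
Hence $a_t$ tends to the center of the ball, uniformly in the configuration.
By \eqref{eqLLN}, $\Theta(A(\xi))\to\int\phi_{A(\xi)}\dd\sigma=0$.
Thus $F_\Gamma\to1$ along every sequence of cubic bipartite graphs with few short cycles,
however good their expansion is.
\end{example}

\subsection{Discrete tori}

Let $L\ge4$ be even, and let $\Gamma$ be $(\bZ/L\bZ)^d$ with $W$ edges between each pair of nearest
neighbors. Then $D=2dW$. Let $R$ be as in \S1. Constants may now depend on $d$.
The spectral gap is of order $L^{-2}$, so Corollary \ref{CorRough} requires $W\gg L^2$.
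The following theorem gives the correct order.

\begin{thm}\label{ThmTorus}
For each of the ten families, with $m$ as above,
$$
|F_\Gamma(\xi)-\Phi(\xi)|\le C\Bigl(\frac{R+\log W}{W}\Bigr)^{1/2}.
$$
If $d\le2$ and $W/R\to0$, then $|F_\Gamma(\xi)|\to1$ for every $\xi$.
\end{thm}

\begin{proof}
Put $w_{xy}=(\sigma_x,\sigma_y)$, so that $P=\prod w_{xy}^W$ over pairs of neighbors.
Condition on all spins but $\sigma_x$, and let $w=\prod_{y\sim x}w_{xy}$. For $0\le t\le W$, the inequalities of
H\"older and Jensen give $\int w^{W-t}/\int w^W\le\exp(-t\int\log w)$. Since $w\le w_{xy}$,
we obtain from \eqref{eqLog}
\begin{equation}\label{eqNeg}
\langle w_{xy}^{-t}\rangle_\Gamma\le C_1^t\qquad(0\le t\le W).
\end{equation}
A smooth non-negative function on a compact manifold satisfies $|\nabla w_{xy}|^2\le Cw_{xy}$.
So the second derivatives of $\log w_{xy}$ are $O(1/w_{xy})$, and have bounded averages.
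For a smooth vector field $Y$ on $\cX^\Gamma$ put $Q=Y\log P+\dv Y$. Integration by parts gives
\begin{equation}\label{eqParts}
\langle Qu\rangle_\Gamma=-\langle Yu\rangle_\Gamma\quad\text{for smooth $u$},\qquad
\langle Q^2\rangle_\Gamma=-\langle YQ\rangle_\Gamma .
\end{equation}
We also use reflection positivity: if $u$ depends on the spins on one side of a reflection
$x_j\mapsto t-x_j$, and $\tilde u$ is its mirror image, then $\langle\bar u\tilde u\rangle_\Gamma\ge0$.
For even $t$ this follows by conditioning on the two fixed hyperplanes.
For odd $t$ it holds because $w_{xy}^W=(\sigma_x^{\otimes W},\sigma_y^{\otimes W})$ is a positive semi-definite kernel.

We prove the first claim, for which we may assume $W\ge2$. Put $A=A(\xi)$ and
$\psi_{xy}=(\sigma_x,A\sigma_y)/w_{xy}$. This is real and symmetric in $x,y$. The vector field
$Z_A^{(x)}$ acting on $\sigma_x$ satisfies
$$
Z_A^{(x)}\log w_{xy}=\psi_{xy}-\phi_A(\sigma_x)=O(|\sigma_x-\sigma_y|/w_{xy}).
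$$
Use Lemma \ref{LemEnergy} where $w_{xy}\ge1/(2C_1)$, and \eqref{eqNeg} with $t=W$ elsewhere. This gives
\begin{equation}\label{eqClose}
\langle|\psi_{xy}-\phi_A(\sigma_x)|^2\rangle_\Gamma\le C(\log W)/W .
\end{equation}

Fix a direction $j$, with unit vector $\bm e_j$, and put $\psi_j(x)=\psi_{x,x+\bm e_j}$.
Take $Y=\sum h_xZ_A^{(x)}$, where $h$ is real and supported on the hyperplane $x_j=0$.
Write $Q=Q_++Q_-$, where $Q_\pm$ consists of the terms from the pairs $x,x\pm\bm e_j$ and half of the remaining terms.
These functions are mirror images, so $\langle Q_+Q_-\rangle_\Gamma\ge0$. By \eqref{eqParts},
$\langle(Q_+-Q_-)^2\rangle_\Gamma\le\langle Q^2\rangle_\Gamma\le CW\sum h_x^2$. Moreover
$$
Q_+-Q_-=W\sum_xh_x\bigl(\psi_j(x)-\psi_j(x-\bm e_j)\bigr).
$$
Let $\omega\in\frac{2\pi}L\bZ^d\cap(-\pi,\pi]^d$, and put
$$
O_t=L^{-(d-1)/2}\sum_{x_j=t}e^{i(\omega\cdot x-\omega_jt)}\bigl(\psi_j(x)-\psi_j(x-\bm e_j)\bigr),
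\qquad\gamma(t)=\langle\overline{O_0}O_t\rangle_\Gamma .
$$
We have just shown that $|\gamma(t)|\le\gamma(0)\le C/W$.
The reflection $x_j\mapsto t-x_j$ sends $O_0$ to $-O_t$, so $\gamma(t)\le0$ for $3\le t\le L-3$.
Since $\sum_t\gamma(t)=0$, it follows that $\sum_t|\gamma(t)|\le10\gamma(0)$.
For the unitary Fourier transform of $\psi_j$ we obtain
$$
(2-2\cos\omega_j)\langle|\hat\psi_j(\omega)|^2\rangle_\Gamma\le C/W .
$$
For each $\omega\ne0$ choose $j$ with $|\omega_j|$ maximal, and compare $\hat\psi_j$ with the Fourier transform of
$x\mapsto\phi_A(\sigma_x)$. We have $L^{-d}\sum_{\omega\ne0}|\omega|^{-2}\le CR$.
By Parseval's identity and \eqref{eqClose}, the mean square deviation of $\phi_A(\sigma_x)$ from its spatial
mean is at most $C(R+\log W)/W$.
The same bound follows for $\langle|\Theta(A)-\phi_A(\sigma_x)|^2\rangle_\Gamma$, and we conclude as in
Corollary \ref{CorRough}.

We turn to the second claim. We have $\mf p=\mf p^H\oplus[\mf h,\mf p]$, and $f_A$ is constant for
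$A\in\mf p^H$. By Corollary \ref{CorTheta}, it suffices to show that $\langle\Theta(A')^2\rangle_\Gamma\to0$
for $A'=[X,A]$ with $X\in\mf h$ and $A\in\mf p$. Put
$$
\Theta_\omega(A)=\frac1n\sum_{x\in\Gamma_0}e^{-i\omega\cdot x}f_A(\sigma_x),\qquad
Y=\sum_{x\in\Gamma}e^{i\omega\cdot x}X^{(x)} .
$$
This field has no divergence, and $X^{(x)}+X^{(y)}$ annihilates $w_{xy}$.
Applying \eqref{eqParts} to its real and imaginary parts, we obtain
$\langle|Q|^2\rangle_\Gamma\le CWL^d|\omega|^2$. By equivariance,
$$
Y\bigl(\Theta_\omega(A)\Theta(A')\bigr)=-\Theta(A')^2-\Theta_\omega(A)\Theta_{-\omega}([X,A']).
$$
All the $\Theta$'s are bounded. So \eqref{eqParts} and the Cauchy--Schwarz inequality give
$$
\langle\Theta(A')^2\rangle_\Gamma^2\le C(1+WL^d|\omega|^2)\langle|\Theta_\omega(A)|^2\rangle_\Gamma .
$$
By Parseval's identity $\sum_\omega|\Theta_\omega(A)|^2\le C$.
On the other hand, $\sum_\omega(1+WL^d|\omega|^2)^{-1}$ is at least $c\sqrt{L/W}$ for $d=1$ and at least
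$c(\log L)/W$ for $d=2$. This tends to infinity, and the claim follows.
\end{proof}

The first half of this proof follows the plan of the infrared bounds of Fr\"ohlich, Simon and Spencer \cite{FSS},
with the identity for $Q_+-Q_-$ in place of Gaussian domination.
The second half is Mermin's argument \cite{Me}.

\section{Final comments}

For tori with $d\ge3$ and $W$ fixed, Theorem \ref{ThmTorus} places $F_\Gamma$ close to $\Phi$ when $W$ is large,
uniformly in $L$. We expect that the exact formula \eqref{eqMain} holds there too, with a different $\rho$,
but our proof of Theorem \ref{ThmMain} needs both the tree structure and the spectral gap.
We have also not determined the smallest admissible degree in Theorem \ref{ThmMain}.

To reach the eigenvalue correlations of $\cM$, one would need averages of ratios of characteristic polynomials.
We do not know an analogue of Theorem \ref{ThmDual} for ratios in which the weights are non-negative.

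\end{document}
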